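# Alternating Minimization for Vector-valued Regression with Adaptive Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

When the outputs of a regression have correlated noise, generalized least squares (GLS) can be far more accurate than ordinary least squares, but it needs the noise covariance. Jain and Tewari showed that alternating minimization essentially recovers this gain for i.i.d. sub-Gaussian designs and Gaussian noise, using fresh samples in every iteration. We allow each design matrix to depend arbitrarily on the past, and assume i.i.d. sub-Gaussian noise that is independent of the past. With $m$ outputs, a modified alternating minimization on a single sample attains the self-normalized error bound of ridge GLS once $n\gtrsim m+\gamma$. Here $\gamma$ is the log-determinant complexity in that bound, plus the logarithm of the iteration count. For $m\ge3$ and $d\ge6$ coefficients, we show that this order is necessary in the worst case over designs. In particular, no sample size depending only on $m$ and $d$ suffices. We also treat seemingly unrelated regressions on lagged outputs with at most polynomially growing dynamics.

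## 1 Introduction

Regression problems with several outputs often arise from data collected over time. In dynamic panels and vector autoregressions, earlier outputs become regressors. In control and sequential experimentation, the inputs are chosen in response to earlier outputs. The noise is usually correlated across outputs, and its covariance is rarely known.

We study the pooled model

$$\mathbf y_i=X_i\mathbf w_*+\boldsymbol\eta_i,\qquad X_i\in\mathbb R^{m\times d},\qquad \operatorname{Cov}(\boldsymbol\eta_i)=\Sigma_*,\qquad 1\le i\le n.\tag{1}$$

It contains the seemingly unrelated regression (SUR) model [1]. If $\Sigma_*$ is known, one can use GLS. Otherwise, a classical method alternates between estimating the covariance from residuals and solving a weighted least squares problem [2]. We call it AltMin.

Jain and Tewari [3, Theorem 2] analyzed AltMin for Gaussian noise and i.i.d. sub-Gaussian designs independent of the noise. Their error bound is within a factor $O(\log n)$ of the GLS rate, and each iteration consumes fresh batches of size $n\gtrsim m+d$. Chen and Banerjee [4] treated structured coefficients and removed the logarithm, under a sample size condition involving the condition number of $\Sigma_*$. They later removed resampling, obtaining their best rate from a good initial point [5]. All three analyses use independence between the design and the noise.

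For adaptive designs, the standard guarantee is the self-normalized bound of Abbasi-Yadkori, Pál and Szepesvári [6], in which a log-determinant replaces the dimension. Multi-output versions appear in [7], and linearly restricted autoregressions are studied in [8]. These results concern least squares with given weights. Learning the weights causes a new difficulty: later designs can encode earlier noise, so splitting the sample does not make the parts independent.

We determine, up to constants, the worst-case sample size needed to attain the known-covariance bound when the covariance is unknown.

* **Upper bound.** For i.i.d. sub-Gaussian noise and any adaptive design, a variant of AltMin attains the bound of ridge GLS when $n\gtrsim m+\gamma$, where $\gamma$ is the complexity defined in (3). Its distance from GLS itself is only an $O(\sqrt{(m+\gamma)/n})$ fraction of the corresponding error radius. The condition number of $\Sigma_*$ enters only through $\gamma$ and a logarithmic iteration count.
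* **Lower bound.** For Gaussian noise, $m\ge3$ and $d\ge6$, relaxing the condition to $n\ge(m+\gamma)/\Lambda$ forces every estimator to lose a factor exponential in $\Lambda$ on some design. Thus the sample size $m+d$ of the independent theory does not carry over.

Our algorithm combines cross-fitting [9] with a decreasing covariance regularizer, as used in iteratively reweighted least squares [10]. Our martingale bounds use the method of mixtures [6] in its variational form [11, 12]. Adaptive covariates that make least squares overfit the noise appear in the lower bounds of Lattimore [13] and Chen, Qian, Rakhlin and Zhivotovskiy [14]. We use this phenomenon to hide which output is the precise one.

**Notation.** We write $\|\mathbf v\|_A^2=\mathbf v^\top A\mathbf v$ and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$, and $\mathbf e_j$ is a standard basis vector. The letters $C,c$ denote positive universal constants that may change between occurrences.

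## 2 AltMin for the Pooled Model

**Definition 1 (Adaptive design).** Model (1), with $n\ge2$, has an *adaptive design* and *$K$-sub-Gaussian noise*, $K\ge1$, if there is a filtration $(\mathcal F_i)_{i=0}^n$ such that:

1. $X_i$ is $\mathcal F_{i-1}$-measurable;
2. $\boldsymbol\eta_i$ is $\mathcal F_i$-measurable and independent of $\mathcal F_{i-1}$;
3. the $\boldsymbol\eta_i$ are identically distributed with mean zero and covariance $\Sigma_*\ne0$, and $\mathbb E e^{\mathbf a^\top\boldsymbol\eta_i}\le e^{K^2\mathbf a^\top\Sigma_*\mathbf a/2}$ for all $\mathbf a$.

Gaussian noise has $K=1$. No moment, stationarity or mixing condition is placed on the design.

Fix a ridge matrix $R\succeq0$, possibly zero. For $\Gamma\succ0$, define

$$H(\Gamma)=\sum_{i=1}^nX_i^\top\Gamma^{-1}X_i,\qquad V(\Gamma)=R+H(\Gamma),\qquad \mathbf w(\Gamma)=V(\Gamma)^{-1}\sum_{i=1}^nX_i^\top\Gamma^{-1}\mathbf y_i .$$

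When $\Sigma_*\succ0$, we write $H_*$, $V_*$ and $\mathbf w_{GLS}$ for these objects at $\Gamma=\Sigma_*$. For $R=0$, $\mathbf w_{GLS}$ is the estimator called the MLE in [3].

Our benchmark is the self-normalized bound ([6]; see also Lemma 11(a)). For any fixed $W\succ0$, w.p. $\ge1-\delta$, if $W\preceq V_*$ then

$$\|\mathbf w_{GLS}-\mathbf w_*\|_{V_*}^2\le CK^2\Big(\log\det(I+W^{-1}H_*)+\|\mathbf w_*\|_R^2+\log\tfrac1\delta\Big).\tag{2}$$

---

**Algorithm 1: AltMin with a decreasing regularizer**

**Input:** the data, $R\succeq0$, $\lambda_0>0$, $T\ge1$.

1. Let $\mathcal D_1=\{1,\dots,\lfloor n/2\rfloor\}$, let $\mathcal D_2$ contain the remaining indices, and put $n_h=|\mathcal D_h|$.
2. Initialize $\mathbf w_0=\mathbf w(\lambda_0I)$.
3. For $t=1,\dots,T$, put $\lambda_t=2^{-t}\lambda_0$ and perform two steps.

   *Covariance step.* For $h=1,2$,
   $$\widehat\Sigma_{t,h}=\lambda_tI+\frac1{n_h}\sum_{i\in\mathcal D_h}(\mathbf y_i-X_i\mathbf w_{t-1})(\mathbf y_i-X_i\mathbf w_{t-1})^\top .$$

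   *Least squares step.*
   $$\mathbf w_t=\arg\min_{\mathbf w}\ \|\mathbf w\|_R^2+\sum_{h=1}^2\sum_{i\in\mathcal D_h}\|\widehat\Sigma_{t,3-h}^{-1/2}(\mathbf y_i-X_i\mathbf w)\|_2^2 .$$

**Output:** $\mathbf w_T$.

---

Every iteration uses the same $n$ observations. For the analysis, put

$$\Gamma_t=\Sigma_*+\lambda_tI,\qquad H_t=H(\Gamma_t),\qquad V_t=V(\Gamma_t),\qquad m_T=\operatorname{tr}(\Sigma_*\Gamma_T^{-1})\le m .$$

**Theorem 2 (Result for the pooled model).** *Assume Definition 1. Fix $\lambda_0\ge2\|\Sigma_*\|_2$, $T\ge1$ and $\delta\in(0,1)$. Let $W_0,\dots,W_T\succ0$ be $\mathcal F_0$-measurable, and set*

$$\gamma=\max_{0\le t\le T}\log\det(I+W_t^{-1}H_t)+\|\mathbf w_*\|_R^2+\log\frac{10(T+1)}\delta,\qquad \rho=K^2\sqrt{\frac{m_T+\gamma}n}.\tag{3}$$

*The following holds w.p. $\ge1-\delta$. If*

$$W_t\preceq V_t\ \text{ for all }t\qquad\text{and}\qquad n\ge CK^4(m_T+\gamma),\tag{4}$$

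*then*

$$\|\mathbf w_T-\mathbf w_*\|_{V_T}^2\le CK^2\gamma .\tag{5}$$

*If also $\Sigma_*\succ0$, put $\epsilon_T=2^{-T}\lambda_0/\lambda_{\min}(\Sigma_*)$. Then*

$$\|\mathbf w_T-\mathbf w_*\|_{V_*}^2\le CK^2\gamma\,(1+\epsilon_T),\tag{6}$$

*and, provided $\epsilon_T\le1/2$,*

$$\|\mathbf w_T-\mathbf w_{GLS}\|_{V_*}\le C(\rho+\epsilon_T)\,K\sqrt\gamma .\tag{7}$$

**Remarks.**

1. The algorithm does not use the $W_t$. If $R\succ0$, take $W_t=R$. The first condition in (4) is then automatic. Since $H_t\preceq H_*$, $\gamma$ exceeds the bracket in (2), with $W=R$, by at most $\log(10(T+1))$.
2. By (7), once $\rho$ and $\epsilon_T$ are small, any error bound of order $K\sqrt\gamma$ for GLS transfers to $\mathbf w_T$ with its leading constant.
3. Bound (5) allows $m\gg n$ and singular $\Sigma_*$. For instance, $m_T\le\operatorname{rank}(\Sigma_*)$ for every $T$.
4. The input $\lambda_0$ can be chosen from the data (Claim 13).

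The theorem rests on the following contraction.

**Lemma 3.** *In the setting of Theorem 2, the following holds w.p. $\ge1-\delta$. If (4) holds, then:*

*(a) $\|\mathbf w(\Gamma_t)-\mathbf w_*\|_{V_t}\le5K\sqrt\gamma$ for all $t$, and $\|\mathbf w_0-\mathbf w_*\|_{V_0}\le14K\sqrt\gamma$.*

*(b) For each $t\ge1$ such that $E_t:=\|\mathbf w_{t-1}-\mathbf w_*\|_{V_t}\le\sqrt n/100$,*

$$\|\mathbf w_t-\mathbf w(\Gamma_t)\|_{V_t}\le C\rho\,(K\sqrt\gamma+E_t).$$

*(c) If $\Sigma_*\succ0$ and $\epsilon_T\le1/2$, then $\|\mathbf w_{GLS}-\mathbf w(\Gamma_T)\|_{V_T}\le18\epsilon_TK\sqrt\gamma$.*

The regularizer keeps $\widehat\Sigma_{t,h}$ close to the deterministic matrix $\Gamma_t$. The resulting error in the weights has two parts. One depends only on the noise in the opposite half, so a martingale bound applies to it. The other may depend on all the data, but it is small in Frobenius norm. We control it by a bound that holds for all weight matrices at once and costs $m+\gamma$, although those matrices have $m^2$ entries.

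### 2.1 Independent Design

We first compare directly with [3, Theorem 2]. Let the $X_i$ be i.i.d. copies of $X$, independent of the noise. Assume, as in [3], that for each $\mathbf u\ne0$ the matrix $\Sigma_{X\mathbf u}=\mathbb E[X^\top\mathbf u\mathbf u^\top X]$ is invertible and $\Sigma_{X\mathbf u}^{-1/2}X^\top\mathbf u$ has sub-Gaussian norm at most $K_X$. For $\Sigma_*\succ0$, put

$$\Sigma_X=\mathbb E[X^\top X],\qquad \lambda^*_{\min}=\lambda_{\min}\big(\Sigma_X^{-1/2}\,\mathbb E[X^\top\Sigma_*^{-1}X]\,\Sigma_X^{-1/2}\big).$$

**Corollary 4.** *Under these assumptions and those of Theorem 2, let $R=0$ and $n\ge C(K^4+K_X^4)(m+d+\log(T/\delta))$. Then, w.p. $\ge1-2\delta$,*

$$\mathbb E_X\|X(\mathbf w_T-\mathbf w_*)\|_2^2\le\frac{CK^2(d+\log(T/\delta))}{n\,\lambda^*_{\min}}\,(1+\epsilon_T).$$

The leading term in [3] is $d\log n/(n\lambda_{\min}^*)$, obtained from $2T$ batches of size $n$.

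### 2.2 Adaptive Design

**Corollary 5.** *In Theorem 2, let $\Sigma_*\succ0$, $\epsilon_T\le1/2$, $R=\mu I$ with $\mu>0$, and $\|X_i\|_F\le L$. Put*

$$\bar\gamma=d\log\Big(1+\frac{nL^2}{d\mu\,\lambda_{\min}(\Sigma_*)}\Big)+\mu\|\mathbf w_*\|_2^2+\log\frac{10(T+1)}\delta .$$

*If $n\ge CK^4(m+\bar\gamma)$, then $\|\mathbf w_T-\mathbf w_*\|^2_{V_*}\le CK^2\bar\gamma$ w.p. $\ge1-\delta$.*

The benchmark (2) holds at every sample size, and Corollary 4 needs only about $m+d$ observations. One might therefore hope to replace $\gamma$ by $d$ in (4). No estimator allows this.

**Theorem 6 (Lower bound for adaptive designs).** *Let $m\ge3$, $d\ge6$, $n\ge C$, $0<\sigma\le1/2$ and $R=I$. Put $q=\lfloor(d-2)/4\rfloor$ and*

$$\Sigma^{(1)}=\operatorname{diag}(\sigma^2,1,\sigma^2,1,\dots,1),\qquad \Sigma^{(2)}=\operatorname{diag}(1,\sigma^2,\sigma^2,1,\dots,1).$$

*There is a rule choosing $X_i$ from $\mathbf y_1,\dots,\mathbf y_{i-1}$ with the following properties under Gaussian noise.*

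*(a) For either covariance and every $\mathbf w_*$, almost surely,*

$$\log\det(I+H_*)\le5n\log(1/\sigma),\qquad \max_i\|X_i\|_F\le2\sigma^{-\lceil n/q\rceil}.$$

*(b) For every estimator $\widehat{\mathbf w}$, even one that knows $\sigma$ and the rule, there are $\Sigma_*\in\{\Sigma^{(1)},\Sigma^{(2)}\}$ and $\mathbf w_*$ with $\|\mathbf w_*\|_2^2\le5d$ such that, w.p. $\ge1/3$,*

$$\|\widehat{\mathbf w}-\mathbf w_*\|_{V_*}^2\ge\frac n{16\sigma^2}.$$

To compare this with Theorem 2, take $n\ge\max(m,d)$, $W_t=I$, $\delta=0.1$, $\lambda_0=2$ and $T=\lceil\log_2(4/\sigma^2)\rceil$. Part (a) gives $m+\gamma\le\Lambda n$ with $\Lambda=C\log(1/\sigma)$. By (2), GLS has squared error $O(\gamma)$. By (b), every estimator that does not know the covariance incurs, on one of these instances and w.p. $\ge1/3$, squared error at least

$$\frac{e^{c\Lambda}}{16\Lambda}\,\gamma .$$

This happens for arbitrarily large $n$, already with $m=3$ and $d=6$. It is a worst-case statement, and particular designs may need fewer samples.

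For bounded designs, fix any target multiple of the benchmark and choose $\sigma$ small enough to exceed it. For large $L$, Theorem 6 gives designs with $\|X_i\|_F\le L$ on which a sample size of order $d\log L/\log(1/\sigma)$ is insufficient. For the same covariances and parameter ball, Corollary 5 shows that $C(m+d\log(L/\sigma))$ samples suffice.

The term $m$ is needed for the familiar reason that one cannot regress one output on $m-1$ others with too few observations. We record this for completeness.

**Lemma 7.** *Let $n\le m-1$, $d=1$, $R=0$, $X_1=\mathbf e_m$ and $X_i=0$ for $i>1$, with Gaussian noise. For every estimator and every $\sigma>0$, there are $w_*$ and $\Sigma_*\succ0$ such that $\|\widehat w-w_*\|_{V_*}^2\ge10^{-4}\sigma^{-2}$ w.p. $\ge1/3$. In contrast, $\|w_{GLS}-w_*\|^2_{V_*}\sim\chi_1^2$.*

## 3 AltMin for SUR

In SUR, each output has its own regressors and coefficients. Stacking the coefficients and arranging the regressors block-diagonally gives model (1), as in [3]. Theorem 2 allows these regressors to include lagged outputs. Consider

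$$\mathbf y_i=\Theta_*\mathbf y_{i-1}+\boldsymbol\eta_i,\qquad\mathbf y_0=0,$$

where $\Theta_*$ is supported on a known set of $d$ entries, listed in $\mathbf w_*$. Thus $d$ counts the coefficients of all equations together.

**Theorem 8 (Result for SUR with lagged outputs).** *Let the noise be as in Definition 1, with $\Sigma_*\succ0$. Suppose that $\|\mathbf w_*\|_\infty\le1$ and $\|\Theta_*^k\|_2\le\kappa(k+1)^\nu$ for all $k\ge0$, where $\nu\ge0$. Run Algorithm 1 with $R=I$, $\lambda_0\ge2\|\Sigma_*\|_2$ and $\epsilon_T\le1/n$. Put*

$$\bar\gamma=d+d\log\Big(1+\frac{\kappa^2n^{2\nu+2}\operatorname{tr}\Sigma_*}{\delta\,\lambda_{\min}(\Sigma_*)}\Big)+\log\frac{10(T+1)}\delta .$$

*If $n\ge CK^4(m+\bar\gamma)$, then w.p. $\ge1-2\delta$,*

$$\|\mathbf w_T-\mathbf w_*\|_{V_*}^2\le CK^2\bar\gamma,\qquad \|\mathbf w_T-\mathbf w_{GLS}\|_{V_*}^2\le\frac{CK^6\,\bar\gamma(m+\bar\gamma)}n .$$

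The growth condition allows unit roots, including repeated ones.

## References

[1] A. Zellner. An efficient method of estimating seemingly unrelated regressions and tests for aggregation bias. *JASA*, 1962.

[2] W. Oberhofer and J. Kmenta. A general procedure for obtaining maximum likelihood estimates in generalized regression models. *Econometrica*, 1974.

[3] P. Jain and A. Tewari. Alternating minimization for regression problems with vector-valued outputs. *NIPS*, 2015.

[4] S. Chen and A. Banerjee. Alternating estimation for structured high-dimensional multi-response models. *NIPS*, 2017.

[5] S. Chen and A. Banerjee. An improved analysis of alternating minimization for structured multi-response regression. *NeurIPS*, 2018.

[6] Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NIPS*, 2011.

[7] L. Simpson, K. Baumgärtner, J. Köhler and M. Diehl. Finite-sample bounds for multi-output system identification. arXiv:2603.19073, 2026.

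[8] Y. Zheng and G. Cheng. Finite time analysis of vector autoregressive models under linear restrictions. arXiv:1811.10197.

[9] V. Chernozhukov et al. Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*, 2018.

[10] K. Mohan and M. Fazel. Iterative reweighted algorithms for matrix rank minimization. *JMLR*, 2012.

[11] O. Catoni and I. Giulini. Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. Preprint, 2017.

[12] N. Zhivotovskiy. Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle. *Electronic Journal of Probability*, 2024. arXiv:2108.08198.

[13] T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. *COLT*, 2023.

[14] F. Chen, J. Qian, A. Rakhlin and N. Zhivotovskiy. Self-normalized martingales and uniform regret bounds for linear regression. *COLT*, 2026.

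## A High-dimensional Setting

Suppose that $\mathbf w_*$ is $s$-sparse, with $2s\le d$. Replace each least squares step, including the initialization, by one that returns an $s$-sparse vector whose objective value is at most that of $\mathbf w_*$. Exact sparse minimization qualifies. We make no running time claim for this step.

**Theorem 9.** *Assume Definition 1, $\lambda_0\ge2\|\Sigma_*\|_2$ and $R=\mu I$ with $\mu>0$. Put*

$$\gamma_s=\max_{|\mathcal S|=2s}\log\det\big(I+\mu^{-1}(H_T)_{\mathcal S\mathcal S}\big)+\mu\|\mathbf w_*\|_2^2+\log\binom d{2s}+\log\frac{10(T+1)}\delta .$$

*W.p. $\ge1-\delta$, if $n\ge CK^4(m_T+\gamma_s)$, then $\|\mathbf w_T-\mathbf w_*\|_{V_T}^2\le CK^2\gamma_s$.*

*Proof.* We follow the proof of Lemma 3 in Appendix C, with $\gamma_s$ in place of $\gamma$. Apply Lemma 11 to each set of $2s$ columns, with $W=\mu I$ and $\ell$ increased by $\log\binom d{2s}$. Then (11), and hence (13), hold for all $2s$-sparse $\mathbf v$ with $\|\mathbf v\|_{V_t}\le1$.

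Let $\Delta=\mathbf w_t-\mathbf w_*$. Comparing objective values and using $A_h\succeq I/2$ gives

$$\tfrac12\|\Delta\|_{V_t}^2\le2\sum_h\langle A_h,M_h(\Delta)\rangle+2\|\mathbf w_*\|_R\|\Delta\|_{V_t}.$$

At $t=0$, (11) yields $\|\Delta\|_{V_0}\le28K\sqrt{\gamma_s}$. For $t\ge1$ and $E_t\le\sqrt n/100$, (11) and (13) yield

$$\|\Delta\|_{V_t}\le20K\sqrt{\gamma_s}+C\rho(K\sqrt{\gamma_s}+E_t).$$

Since $V_t\preceq2V_{t-1}$ and $\rho$ is small, the bound $28K\sqrt{\gamma_s}$ propagates by induction. ∎

## B Technical Lemmas

**Lemma 10 (Theorem 1 of [12]).** *Let $N_1,\dots,N_k$ be i.i.d. positive semidefinite matrices with mean $\Sigma$. Suppose that $\|\mathbf x^\top N_1\mathbf x\|_{\psi_1}\le\kappa^2\mathbf x^\top\Sigma\mathbf x$ for all $\mathbf x$, where $\kappa\ge1$. Put $r=\operatorname{tr}\Sigma/\|\Sigma\|_2$. If $\ell>0$ and $k\ge4r+\ell$, then w.p. $\ge1-e^{-\ell}$,*

$$\Big\|\frac1k\sum_iN_i-\Sigma\Big\|_2\le20\kappa^2\|\Sigma\|_2\sqrt{\frac{4r+\ell}k}.$$

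For the next two lemmas, assume Definition 1 and fix a deterministic $\Gamma\succ0$ with $\Gamma\succeq\Sigma_*$. Write $H=H(\Gamma)$, $V=V(\Gamma)$ and

$$Z_i=\Gamma^{-1/2}X_i,\qquad\boldsymbol\xi_i=\Gamma^{-1/2}\boldsymbol\eta_i,\qquad\Omega=\operatorname{Cov}(\boldsymbol\xi_i)\preceq I,\qquad M_h(\mathbf v)=\sum_{i\in\mathcal D_h}\boldsymbol\xi_i(Z_i\mathbf v)^\top .$$

Thus $H=\sum_iZ_i^\top Z_i$ and $\langle B,M_h(\mathbf v)\rangle=\sum_{i\in\mathcal D_h}\boldsymbol\xi_i^\top BZ_i\mathbf v$.

**Lemma 11.** *Let $W\succ0$ be $\mathcal F_0$-measurable, $\ell>0$, $h\in\{1,2\}$ and $g=\log\det(I+W^{-1}H)+\ell$.*

*(a) Let $B\in\mathbb R^{m\times m}$ be a measurable function of $(\boldsymbol\eta_i)_{i\in\mathcal D_{3-h}}$. W.p. $\ge1-e^{-\ell}$, for all $\mathbf v$,*

$$|\langle B,M_h(\mathbf v)\rangle|\le K\|B\|_2\sqrt{2g}\,\|\mathbf v\|_{W+H}.$$

*(b) W.p. $\ge1-e^{-\ell}$, for all $\mathbf v$,*

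$$\|M_h(\mathbf v)\|_F\le2K\sqrt{\operatorname{tr}\Omega+g}\;\|\mathbf v\|_{W+H}.$$

*Proof.* Condition on $\mathcal F_0$ and define

$$\Phi(B,\mathbf v)=K^{-1}\langle B,M_h(\mathbf v)\rangle-\frac12\sum_{i\in\mathcal D_h}\|\Omega^{1/2}BZ_i\mathbf v\|_2^2 .$$

For fixed $B$ and $\mathbf v$, successive conditioning gives $\mathbb Ee^{\Phi(B,\mathbf v)}\le1$. The same holds for the random $B$ in (a). Indeed, for $h=2$ it is $\mathcal F_{n_1}$-measurable, and for $h=1$ it is independent of $\mathcal F_{n_1}$.

Let $\pi$ be a fixed distribution, on $\mathbf v$ in (a) and on $(B,\mathbf v)$ in (b). By Fubini's theorem and Markov's inequality, $\int e^\Phi d\pi\le e^\ell$ w.p. $\ge1-e^{-\ell}$. On this event, the Donsker–Varadhan inequality gives

$$\int\Phi\,d\pi'\le\mathrm{KL}(\pi'\|\pi)+\ell\tag{8}$$

simultaneously for all $\pi'$. In particular, $\pi'$ may depend on the whole sample.

In both parts, $\mathbf v$ has law $\pi_v=\mathcal N(0,W^{-1})$ under $\pi$ and $\pi_v'=\mathcal N(\mathbf v_0,(W+H)^{-1})$ under $\pi'$. The Gaussian KL formula and $\operatorname{tr}((W+H)(W+H)^{-1})=d$ give

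$$\frac12\int\|\mathbf v\|_H^2\,d\pi_v'+\mathrm{KL}(\pi_v'\|\pi_v)=\frac12\|\mathbf v_0\|^2_{W+H}+\frac12\log\det(I+W^{-1}H).\tag{9}$$

(a) Replace $B$ by $B/\|B\|_2$ when $B\neq0$. The sum of squares in $\Phi$ is then at most $\|\mathbf v\|_H^2$. By (8) and (9),

$$K^{-1}\langle B,M_h(\mathbf v_0)\rangle\le\tfrac12\|\mathbf v_0\|_{W+H}^2+g\qquad\text{for all }\mathbf v_0 .$$

Take $\mathbf v_0=\pm\sqrt{2g}\,\mathbf v/\|\mathbf v\|_{W+H}$.

(b) Put $r=\operatorname{tr}\Omega>0$. Under both distributions, let $B$ be independent of $\mathbf v$, with independent Gaussian entries of variance $1/(2r)$. Its mean is $0$ under $\pi$ and $B_0$ under $\pi'$, where $\|B_0\|_F^2=1/2$. This adds $r/2$ to the KL divergence. For every $\mathbf z$,

$$\mathbb E_{\pi'}\|\Omega^{1/2}B\mathbf z\|_2^2=\|\Omega^{1/2}B_0\mathbf z\|_2^2+\tfrac12\|\mathbf z\|_2^2\le\|\mathbf z\|_2^2 .$$

So (8) and (9) give

$$K^{-1}\langle B_0,M_h(\mathbf v_0)\rangle\le\tfrac12\|\mathbf v_0\|_{W+H}^2+r/2+g$$

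for all such $B_0$ and all $\mathbf v_0$. The maximum of the left side over $B_0$ is $\|M_h(\mathbf v_0)\|_F/(\sqrt2K)$. Take $\mathbf v_0=\sqrt{r+2g}\,\mathbf v/\|\mathbf v\|_{W+H}$. ∎

**Lemma 12.** *Suppose $V\succ0$. Let $A_1,A_2$ be symmetric, with $a=\max_h\|A_h-I\|_2\le1/2$. Let $\mathbf w_A$ minimize*

$$\|\mathbf w\|_R^2+\sum_h\sum_{i\in\mathcal D_h}\|\Gamma^{-1/2}(\mathbf y_i-X_i\mathbf w)\|^2_{A_h}.$$

*Then, with suprema over $\|\mathbf v\|_V\le1$,*

$$\begin{aligned}
\|\mathbf w(\Gamma)-\mathbf w_*\|_V&\le\sup_{\mathbf v}\Big|\sum_h\langle I,M_h(\mathbf v)\rangle\Big|+\|\mathbf w_*\|_R,\\
\|\mathbf w_A-\mathbf w(\Gamma)\|_V&\le2\sup_{\mathbf v}\Big|\sum_h\langle A_h-I,M_h(\mathbf v)\rangle\Big|+2a\|\mathbf w(\Gamma)-\mathbf w_*\|_V .
\end{aligned}$$

*Proof.* Let $V_A=R+\sum_h\sum_{i\in\mathcal D_h}Z_i^\top A_hZ_i$. The normal equations read

$$V_A(\mathbf w_A-\mathbf w_*)=\sum_h\sum_{i\in\mathcal D_h}Z_i^\top A_h\boldsymbol\xi_i-R\mathbf w_* .$$

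The case $A_h=I$, together with $R\preceq V$, proves the first bound. Subtracting that case from the general one gives

$$V_A(\mathbf w_A-\mathbf w(\Gamma))=\sum_h\sum_{i\in\mathcal D_h}Z_i^\top(A_h-I)\boldsymbol\xi_i-(V_A-V)(\mathbf w(\Gamma)-\mathbf w_*).$$

The second bound follows because $-aV\preceq V_A-V\preceq aV$. ∎

## C Proofs of Claims from Section 2

*Proof of Theorem 2.* Work on the event of Lemma 3 and assume (4). We show by induction that

$$\|\mathbf w_t-\mathbf w_*\|_{V_t}\le14K\sqrt\gamma .$$

Part (a) gives the case $t=0$. For $t\ge1$, we have $\Gamma_{t-1}\preceq2\Gamma_t$, so $V_t\preceq2V_{t-1}$. Hence $E_t\le20K\sqrt\gamma$, which is at most $\sqrt n/100$ by (4). Part (b) gives

$$\|\mathbf w_t-\mathbf w(\Gamma_t)\|_{V_t}\le C\rho K\sqrt\gamma .\tag{10}$$

The right side is at most $9K\sqrt\gamma$ if the constant in (4) is large enough. Adding the bound in part (a) completes the induction and proves (5).

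If $\Sigma_*\succ0$, then $\Gamma_T\preceq(1+\epsilon_T)\Sigma_*$, so $V_*\preceq(1+\epsilon_T)V_T$. This proves (6). Combining it with (10) at $t=T$ and part (c) proves (7). ∎

*Proof of Lemma 3.* Put $\ell=\log(10(T+1)/\delta)>1$, and note that $n_h\ge n/3$. We may assume $n\ge CK^4(m_T+\ell)$, since otherwise (4) cannot hold.

At level $t$, use the notation of Appendix B with $\Gamma=\Gamma_t$ and $W=W_t$. Then $\operatorname{tr}\Omega\le m_T$ and $I-\Omega=\lambda_t\Gamma_t^{-1}\succ0$. Define

$$S_h=\frac1{n_h}\sum_{i\in\mathcal D_h}\boldsymbol\xi_i\boldsymbol\xi_i^\top,\qquad G_h=S_h+I-\Omega\succ0 .$$

The matrix $G_h$ depends only on the noise in $\mathcal D_h$.

*The event.* For each $t$ and $h$, we use at most five bounds, each failing w.p. at most $e^{-\ell}$:

* Lemma 11(a) with $B=I$;
* Lemma 11(a) with $B=G_{3-h}^{-1}-I$;
* Lemma 11(a) with $B=\Sigma_*/\lambda_0$ if $t=0$, or with $B=\lambda_T\Sigma_*^{-1}$ if $t=T$ and $\Sigma_*\succ0$;
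* Lemma 11(b);
* Lemma 10 for $N_i=\operatorname{diag}(\boldsymbol\xi_i\boldsymbol\xi_i^\top,1)$, $i\in\mathcal D_h$.

In the last item, the mean has norm $1$ and trace at most $m_T+1$, and $\kappa\le CK$. All these bounds hold together w.p. $\ge1-\delta$.

Under (4), we have $W_t+H_t\preceq2V_t$ and $g\le\gamma$. So for the listed matrices $B$ and all $\|\mathbf v\|_{V_t}\le1$,

$$|\langle B,M_h(\mathbf v)\rangle|\le2K\|B\|_2\sqrt\gamma,\qquad\|M_h(\mathbf v)\|_F\le3K\sqrt{m_T+\gamma}.\tag{11}$$

Moreover,

$$\|G_h-I\|_2=\|S_h-\Omega\|_2\le C\rho\le1/8.\tag{12}$$

*Parts (a) and (c).* Lemma 12 and (11) give $\|\mathbf w(\Gamma_t)-\mathbf w_*\|_{V_t}\le4K\sqrt\gamma+\sqrt\gamma\le5K\sqrt\gamma$. If $A_1=A_2=I+B$ for a listed deterministic $B$ with $\|B\|_2\le1/2$, they also give

$$\|\mathbf w_A-\mathbf w(\Gamma_t)\|_{V_t}\le18\|B\|_2K\sqrt\gamma .$$

For $t=0$ and $B=\Sigma_*/\lambda_0$, we have $\mathbf w_A=\mathbf w_0$. This completes (a). For $t=T$ and $B=\lambda_T\Sigma_*^{-1}$, we have $\mathbf w_A=\mathbf w_{GLS}$. This proves (c).

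*Part (b).* Put $\mathbf f_i=Z_i(\mathbf w_{t-1}-\mathbf w_*)$, so that $\sum_i\|\mathbf f_i\|_2^2\le E_t^2$. Then

$$\Gamma_t^{-1/2}\widehat\Sigma_{t,h}\Gamma_t^{-1/2}=G_h+P_h,\qquad P_h=\frac1{n_h}\sum_{i\in\mathcal D_h}\big(\mathbf f_i\mathbf f_i^\top-\boldsymbol\xi_i\mathbf f_i^\top-\mathbf f_i\boldsymbol\xi_i^\top\big).$$

By (12), the matrix with columns $\boldsymbol\xi_i$, $i\in\mathcal D_h$, has spectral norm at most $\sqrt{2n_h}$. Using $\|UU'\|_F\le\|U\|_2\|U'\|_F$ and $E_t\le\sqrt n/100$, we obtain

$$\|P_h\|_F\le\frac{E_t^2}{n_h}+\frac{2\sqrt2\,E_t}{\sqrt{n_h}}\le\frac{5E_t}{\sqrt n}\le\frac1{20}.$$

The update is $\mathbf w_t=\mathbf w_A$ with $A_{3-h}=(G_h+P_h)^{-1}$. Since $\|G_h+P_h-I\|_2\le1/4$, we have $\|A_{3-h}-I\|_2\le1/3$. The resolvent identity gives

$$A_{3-h}-I=(G_h^{-1}-I)-A_{3-h}P_hG_h^{-1}.$$

The first term is one of the listed matrices for $M_{3-h}$, and its spectral norm is at most $C\rho$. The second has Frobenius norm at most $10E_t/\sqrt n$. Apply the first bound of (11) to the first term, and Cauchy–Schwarz with the second bound of (11) to the other. For $\|\mathbf v\|_{V_t}\le1$,

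$$|\langle A_{3-h}-I,M_{3-h}(\mathbf v)\rangle|\le C\rho K\sqrt\gamma+30KE_t\sqrt{\frac{m_T+\gamma}n}\le C\rho(K\sqrt\gamma+E_t).\tag{13}$$

The same decomposition gives $a\le C\rho+10E_t/\sqrt n$. With part (a), this yields

$$a\|\mathbf w(\Gamma_t)-\mathbf w_*\|_{V_t}\le C\rho(K\sqrt\gamma+E_t).$$

Lemma 12 now proves (b). ∎

*Proof of Corollary 4.* Include all designs in $\mathcal F_0$. Take $W_t=H_t$ if $\sum_iX_i^\top X_i\succ0$, and $W_t=I$ otherwise. In the first case, $\gamma=d\log2+\log(10(T+1)/\delta)$.

We bound $H_*$ as in [3, Lemma 14]. Let $\mathbf u_1,\dots,\mathbf u_m$ be an orthonormal eigenbasis of $\Sigma_*$. For each $j$, apply Lemma 10 to the outer products of the vectors $\Sigma_{X\mathbf u_j}^{-1/2}X_i^\top\mathbf u_j$, with $\ell=\log(m/\delta)$. W.p. $\ge1-\delta$,

$$\sum_iX_i^\top\mathbf u_j\mathbf u_j^\top X_i\succeq\tfrac n2\Sigma_{X\mathbf u_j}\qquad\text{for all }j .$$

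Dividing by the corresponding eigenvalues and summing gives $H_*\succeq\frac n2\lambda_{\min}^*\Sigma_X\succ0$. Now apply (6). ∎

*Proof of Corollary 5.* Take $W_t=\mu I$. By $H_t\preceq H_*$ and the AM–GM inequality,

$$\log\det(I+\mu^{-1}H_t)\le d\log\Big(1+\frac{\operatorname{tr}H_*}{d\mu}\Big).\tag{14}$$

Since $\operatorname{tr}H_*\le nL^2/\lambda_{\min}(\Sigma_*)$, we have $\gamma\le\bar\gamma$, and (6) applies. ∎

*Proof of Theorem 6.* Put $p=2q+1$. We use three outputs and $2p\le d$ coordinates, and write $\mathbf w=(\mathbf a,\mathbf b)\in\mathbb R^p\times\mathbb R^p$. All further rows and columns of the design are zero, as are the further coordinates of $\mathbf w_*$. They carry no information and can only increase the loss.

Consider two hypotheses:

* **Hypothesis 1:** $\Sigma_*=\Sigma^{(1)}$, $\mathbf a\sim\mathcal N(0,I)$ and $\mathbf b=0$.
* **Hypothesis 2:** $\Sigma_*=\Sigma^{(2)}$, $\mathbf a=0$ and $\mathbf b\sim\mathcal N(0,I)$.

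We make the data have exactly the same law under both, while no vector is a good estimate under both.

*The first two rows.* These are $(\mathbf x_i^\top,0)$ and $(0,\mathbf x_i'^\top)$. Define

$$J_i=I+\sigma^{-2}\sum_{k\le i}\mathbf x_k\mathbf x_k^\top,\qquad\widehat{\mathbf a}_i=\sigma^{-2}J_i^{-1}\sum_{k\le i}\mathbf x_ky_{k,1}.$$

Split the first $2q$ coordinates into $q$ pairs and visit the pairs cyclically. Choose $\mathbf x_i$, supported on the current pair, so that

$$\mathbf x_i^\top\widehat{\mathbf a}_{i-1}=0,\qquad\mathbf x_i^\top J_{i-1}^{-1}\mathbf x_i=1-\sigma^2.\tag{15}$$

To do so, rotate that pair of $\widehat{\mathbf a}_{i-1}$ by a right angle and rescale, using a fixed direction if the pair is zero. Define $\mathbf x_i'$, $J_i'$ and $\widehat{\mathbf b}_i$ in the same way from the second output.

The rank-one update formulas and (15) give

$$\det J_i=\sigma^{-2}\det J_{i-1},\qquad \widehat{\mathbf a}_i=\widehat{\mathbf a}_{i-1}+y_{i,1}J_{i-1}^{-1}\mathbf x_i .$$

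Taking the inner product of the latter with $J_i\widehat{\mathbf a}_i=J_{i-1}\widehat{\mathbf a}_{i-1}+\sigma^{-2}y_{i,1}\mathbf x_i$ gives

$$\|\widehat{\mathbf a}_i\|_{J_i}^2=\|\widehat{\mathbf a}_{i-1}\|^2_{J_{i-1}}+(\sigma^{-2}-1)y_{i,1}^2.\tag{16}$$

*The third row.* It is zero for $i<n$. Write $J,J',\widehat{\mathbf a},\widehat{\mathbf b}$ for the values at time $n-1$, and put

$$Q=\|\widehat{\mathbf a}\|_J^2,\qquad Q'=\|\widehat{\mathbf b}\|_{J'}^2,\qquad\tau=\sigma\sqrt{\min(Q,Q')}.$$

By (16), $Q,Q'>0$ almost surely. The third row of $X_n$ is $\mathbf z^\top=(\boldsymbol\alpha^\top,\boldsymbol\beta^\top)$, where

$$\boldsymbol\alpha=\frac\tau QJ\widehat{\mathbf a}+\sqrt{\sigma^2-\tau^2/Q}\;\mathbf e_p,\qquad\boldsymbol\beta=\frac\tau{Q'}J'\widehat{\mathbf b}+\sqrt{\sigma^2-\tau^2/Q'}\;\mathbf e_p .$$

No $\mathbf x_i$ uses coordinate $p$, so $J\mathbf e_p=\mathbf e_p$ and $\widehat{\mathbf a}^\top\mathbf e_p=0$. Consequently,

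$$\boldsymbol\alpha^\top\widehat{\mathbf a}=\tau,\qquad\boldsymbol\alpha^\top J^{-1}\boldsymbol\alpha=\sigma^2,\qquad\mathbf x_n^\top J^{-1}\boldsymbol\alpha=0.\tag{17}$$

The analogous identities hold for $\boldsymbol\beta$.

*Part (a).* For either covariance,

$$V_*\preceq\operatorname{diag}(J_n,J_n')+\sigma^{-2}\mathbf z\mathbf z^\top .$$

Since $J_n\succeq J$ and $J'_n\succeq J'$, (17) gives $\det V_*\le3\sigma^{-4n}\le\sigma^{-5n}$.

Each $2\times2$ block of $J_i$ has eigenvalues at least $1$ and determinant at most $\sigma^{-2\lceil n/q\rceil}$. Hence $\|J_i\|_2\le\sigma^{-2\lceil n/q\rceil}$, and likewise for $J_i'$. By (15) and (17), each of $\mathbf x_i,\mathbf x_i',\boldsymbol\alpha,\boldsymbol\beta$ has norm at most $\sigma^{-\lceil n/q\rceil}$. This proves (a).

*The two laws agree.* Under Hypothesis 1, the posterior of $\mathbf a$ after $i<n$ rounds is $\mathcal N(\widehat{\mathbf a}_i,J_i^{-1})$. Indeed, the designs are functions of earlier outputs, and only the first output contributes a likelihood factor involving $\mathbf a$. By (15) and (17), the conditional law of $\mathbf y_i$ given the earlier outputs is

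$$\mathcal N\big(0,\operatorname{diag}(1,1,\sigma^2)\big)\ \text{ for }i<n,\qquad\mathcal N\big((0,0,\tau),\operatorname{diag}(1,1,2\sigma^2)\big)\ \text{ for }i=n.$$

By symmetry, Hypothesis 2 gives the same conditional laws.

*Part (b).* Draw the data from this common law and compute $\widehat{\mathbf w}=(\widetilde{\mathbf a},\widetilde{\mathbf b})$. Given the data, draw $(\mathbf a,0)$ and $(0,\mathbf b)$ from their respective posteriors, independently of any randomization in the estimator. Put

$$N_1=\|\widehat{\mathbf w}-(\mathbf a,0)\|_{V(\Sigma^{(1)})},\qquad N_2=\|\widehat{\mathbf w}-(0,\mathbf b)\|_{V(\Sigma^{(2)})}.$$

Then $N_j$ has the law of the estimator's error under Hypothesis $j$.

The matrix $V(\Sigma^{(1)})$ dominates both $\operatorname{diag}(J,0)$ and $\sigma^{-2}\mathbf z\mathbf z^\top$, and $V(\Sigma^{(2)})$ dominates $\operatorname{diag}(0,J')$. By (17) and Cauchy–Schwarz,

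$$|\boldsymbol\alpha^\top(\widetilde{\mathbf a}-\mathbf a)|\le\sigma N_1,\qquad|\boldsymbol\alpha^\top(\widetilde{\mathbf a}-\mathbf a)+\boldsymbol\beta^\top\widetilde{\mathbf b}|\le\sigma N_1,\qquad|\boldsymbol\beta^\top(\widetilde{\mathbf b}-\mathbf b)|\le\sigma N_2 .$$

Therefore $2N_1+N_2\ge|\boldsymbol\beta^\top\mathbf b|/\sigma$.

Given the first $n-1$ rounds, $\boldsymbol\beta^\top\mathbf b/\sigma\sim\mathcal N(\tau/\sigma,1)$. By (16), each of $Q,Q'$ has law $(\sigma^{-2}-1)\chi^2_{n-1}$, and $\sigma^{-2}-1\ge\frac34\sigma^{-2}$. So for $n\ge C$, we have $\tau/\sigma\ge0.8\sqrt n/\sigma$ w.p. $\ge0.99$. It follows that, w.p. $\ge0.98$,

$$2N_1+N_2\ge0.8\sqrt n/\sigma-3\ge\tfrac34\sqrt n/\sigma .$$

Under one of the hypotheses, the error is thus at least $\sqrt n/(4\sigma)$ w.p. $\ge0.49$. By Markov's inequality, that hypothesis gives $\|\mathbf w_*\|_2^2>5d$ probability at most $p/(5d)\le0.1$. Averaging over the prior yields a fixed $\mathbf w_*$ with $\|\mathbf w_*\|_2^2\le5d$ and failure probability at least $0.39$. ∎

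*Proof of Lemma 7.* Let $\boldsymbol\eta_i=(\mathbf z_i,\boldsymbol\theta^\top\mathbf z_i+\sigma g_i)$, where $\mathbf z_i\in\mathbb R^{m-1}$ and $g_i$ are independent standard Gaussians. For every $\boldsymbol\theta$, we have $V_*=(\Sigma_*^{-1})_{mm}=\sigma^{-2}$ and $w_{GLS}-w_*=\sigma g_1$.

Draw $\boldsymbol\theta\sim\mathcal N(0,I)$, and let $Z$ have rows $\mathbf z_i^\top$. The data consist of $Z$ and the vector of last outputs, whose conditional law is $\mathcal N(w_*\mathbf e_1,ZZ^\top+\sigma^2I)$. Let $D$ be the distance from $\mathbf z_1$ to the span of the other rows. Then $(ZZ^\top)^{-1}_{11}=D^{-2}$ and $D^2\sim\chi^2_{m-n}$, so $\Pr(D<0.1)\le0.08$.

The conditional laws for $w_*=0$ and $w_*=0.02$ are within total variation distance $0.01/D$. The unconditional laws are therefore within $0.18$. For one of these two values, $|\widehat w-w_*|\ge0.01$ w.p. $\ge0.41$. Averaging gives a fixed $\boldsymbol\theta$ with the same property. ∎

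**Claim 13.** *Assume Definition 1 and $n\ge CK^4\log(2/\delta)$. Let $\lambda_0$ be the smallest integer power of two that is at least $\frac4n\sum_i\|\mathbf y_i\|_2^2$. W.p. $\ge1-3\delta$, we have $\lambda_0\ge2\|\Sigma_*\|_2$ and the conclusion of Theorem 2 holds with $\gamma$ increased by $2\log(1+\log_2(\lambda_0/\|\Sigma_*\|_2))$. Here the matrices $W_t$ are specified in advance for each possible $\lambda_0$.*

*Proof.* Let $\mathbf u$ be a unit top eigenvector of $\Sigma_*$, and put $s=\|\Sigma_*\|_2$ and $b_i=\mathbf u^\top X_i\mathbf w_*$. Successive conditioning gives

$$\mathbb E\exp\Big(-\frac1{2K^2s}\sum_i(2b_i\mathbf u^\top\boldsymbol\eta_i+b_i^2)\Big)\le1 .$$

By Markov's inequality and Lemma 10, w.p. $\ge1-2\delta$,

$$\sum_i(\mathbf u^\top\mathbf y_i)^2\ge\sum_i(\mathbf u^\top\boldsymbol\eta_i)^2-2K^2s\log(1/\delta)\ge ns/2 .$$

Thus $\lambda_0\ge2s$. For each $j\ge1$, apply Theorem 2 to the $j$-th smallest power of two that is at least $2s$, with failure probability $\delta/(j(j+1))$. A union bound finishes the proof, since the selected index satisfies $j\le\log_2(\lambda_0/s)$. ∎

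## D Proofs of Claims from Section 3

*Proof of Theorem 8.* The column of $X_i$ corresponding to entry $(j,l)$ of $\Theta_*$ is $y_{i-1,l}\,\mathbf e_j$. Hence the design is adaptive and $\|X_i\|_F^2\le d\|\mathbf y_{i-1}\|_2^2$. Also,

$$\mathbb E\|\mathbf y_{i-1}\|_2^2=\sum_{k=0}^{i-2}\operatorname{tr}\big(\Theta_*^k\Sigma_*(\Theta_*^k)^\top\big)\le\kappa^2n^{2\nu+1}\operatorname{tr}\Sigma_* .$$

By Markov's inequality, w.p. $\ge1-\delta$,

$$\operatorname{tr}H_*\le\frac{d\kappa^2n^{2\nu+2}\operatorname{tr}\Sigma_*}{\delta\,\lambda_{\min}(\Sigma_*)}.$$

Take $W_t=I$. On this event, (14) and $\|\mathbf w_*\|_2^2\le d$ give $\gamma\le\bar\gamma$, so (4) holds. Since $\epsilon_T\le1/n\le\min(1/2,\rho)$, the two bounds follow from (6) and (7). ∎
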